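\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Uncertainty Propagation for All Time on $SO(3)$ and $SE(3)$ with Prescribed Angular Velocity: A Sharp Noise Anisotropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equations of Ye and Chirikjian for the group-theoretic mean and covariance of a diffusion on a Lie group assume that the distribution stays concentrated.
We remove this assumption on $SO(3)$, $SE(3)$ and the extended pose groups $SE_k(3)$, for smooth systems whose angular velocity and noise matrix are prescribed functions of time and whose initial attitude lies in a ball of small absolute radius.
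Suppose that the rotational noise covariance has condition number at most $5$.
Then, at every time and every noise level, exactly one group-theoretic mean minimizes the mean squared attitude error.
For all positive times this mean is smooth, the matrix inverted in its propagation equation is nonsingular, and the equations hold exactly when the logarithm is differentiated in the weak sense.
The constant $5$ is sharp.
For every larger condition number there are a constant noise matrix and smooth angular velocities for which, from a deterministic initial state, the mean becomes non-unique or its propagation breaks down in finite time.
\end{abstract}

\section{Introduction}

The prediction step of a Gaussian filter advances a mean and a covariance.
For $d\bm x=\bm h\,dt+Hd\bm W$ in Euclidean space, with Lipschitz coefficients, the mean is an integral and obeys $\dot{\bm\mu}=\langle\bm h\rangle$ forever, where $\langle\cdot\rangle$ denotes expectation.
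On a Lie group the mean $\mu$ is defined implicitly, by $\langle\bm x\rangle=\bm 0$ with $\bm x=\log^\vee(\mu^{-1}g)$.
For the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
g(t+dt)=g(t)\exp(\bm h\,dt+Hd\bm W)
\end{equation}
on a unimodular group, Ye and Chirikjian \cite[Theorem 5]{YC} obtained the following equations for $\bm v=(\mu^{-1}\dot\mu)^\vee$ and $\Sigma=\langle\bm x\bm x^T\rangle$:
\begin{equation}\label{eq:YC}
\begin{aligned}
\bm v&\approx\langle J_l^{-1}\rangle^{-1}\langle\bm d\rangle,\\
\dot\Sigma&\approx\big\langle\operatorname{sym}[(\bm d-J_l^{-1}\bm v)\bm x^T]+J_r^{-1}HH^TJ_r^{-T}\big\rangle,\\
\bm d&\doteq J_r^{-1}\bm h+\tfrac12\frac{\partial J_r^{-1}}{\partial x_j}HH^TJ_r^{-T}\bm e_j .
\end{aligned}
\end{equation}
Here $J_l,J_r$ are the Jacobians of exponential coordinates and $\operatorname{sym}(A)=A+A^T$.
The derivation requires a concentrated distribution at the current time.
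Persistent noise destroys this property, since the attitude becomes nearly uniform.
It is then unclear whether a single mean remains to be propagated, and whether the matrix in its equation can be inverted.

The other derivations known to us are also local.
Ye, Jayaraman and Chirikjian \cite{YJC} start from the Fokker--Planck equation and obtain invertibility for a short time by continuity.
Arnaudon, B\'en\'efice and Giremus \cite{ABG}, building on \cite{AL}, prove an exact equation for the mean of the process stopped on leaving a regular geodesic ball.
The definitions of mean in use are compared in \cite{KYC}.

The standard uniqueness theorems for means do not cover our setting.
They assume support in a small ball \cite{Kendall,Afsari}, a Gibbs law at low temperature \cite{SM}, or an isotropic decreasing density \cite{MH,ABM}.
The attitude of a body that turns under anisotropic noise has full support and may be arbitrarily diffuse, and in general its law has no symmetry.

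We show that global propagation is governed by the ratio of the largest to the smallest variance of the rotational noise.
Our setting is narrower than that of \cite{YC}: the group is $SE_k(3)$, and the angular velocity is a known input, as in gyroscope-driven navigation.
The translational drift may depend on the state.
Section~\ref{sec:sharp} shows that the restriction on the angular velocity cannot be dropped.

The proof uses several classical ideas.
These are the Fourier description of rotational diffusion \cite{Favro,Chirikjian}, the reduction of a mean of rigid motions to a mean of rotations \cite{PA}, and the description of the chordal mean as a quaternion eigenvector \cite{Markley}.
Our optimality certificate is in the spirit of those for chordal rotation averaging \cite{EOKC}.
The step that makes them apply is to move the isotropic part of the noise into the cost.
The smoothed cost is a convex function of a quaternion quadratic form, and its slope can be compared with the singular values of the remaining noise.

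\textit{Contributions}:
For prescribed angular velocity and noise matrix, and an initial attitude in a small ball, we prove the following.
i) If the rotational noise covariance has condition number at most $5$, the Fr\'echet mean of the attitude is unique and nondegenerate at all positive times (Theorem~\ref{thm:unique}).
ii) Under the same condition, the exact form of \eqref{eq:YC} holds on $SE_k(3)$ for all $t>0$, whatever the size of the noise or the covariance (Theorem~\ref{thm:main}).
iii) Both statements fail if $5$ is replaced by any larger number (Theorem~\ref{thm:sharp}).

\section{Background}

We use the conventions of \cite{YC,Chirikjian}.
Repeated Lie algebra indices $i,j$ are summed, the `$\wedge$' inside $\exp$ is omitted, and $\|\cdot\|$ is the operator norm.
The Lie derivatives are $E_i^r\psi(g)=\frac{d}{d\epsilon}\psi(g\exp(\epsilon E_i))$ and $E_i^l\psi(g)=\frac{d}{d\epsilon}\psi(\exp(-\epsilon E_i)g)$, at $\epsilon=0$.

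For $k\ge0$, the group $G=SE_k(3)$ consists of the pairs $g=(R,p)$ with $R\in SO(3)$ and $p\in\R^{3\times k}$.
The product is $(R,p)(R',p')=(RR',p+Rp')$.
The cases $k=0,1,2$ are $SO(3)$, $SE(3)$ and the navigation group of \cite{BB}.
The first three basis elements $E_i$ are the standard rotation generators, and the others generate translations.

Let $\theta(R)\in[0,\pi]$ be the rotation angle.
When $\theta(R)<\pi$,
\begin{equation}\label{eq:log}
\log^\vee(R,p)=\big(\bm\phi,\;J(\bm\phi)^{-1}p\big),\qquad\bm\phi=\log^\vee R,
\end{equation}
where $J$ is the left Jacobian of $SO(3)$.
The matrix $J(\bm\phi)^{-1}$ is bounded for $|\bm\phi|<\pi$.
Its symmetric part has the positive eigenvalues $1$ and $\frac\theta2\cot\frac\theta2$.

\begin{definition}
Let $g=(R,p)$ be random, with $\E|p|^2<\infty$.
A point $\mu=(S,\bar p)$ is a \emph{group-theoretic mean} if $\theta(S^TR)<\pi$ almost surely and $\bm x=\log^\vee(\mu^{-1}g)$ has expectation zero.
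The covariance is then $\Sigma=\langle\bm x\bm x^T\rangle$.
The mean is \emph{principal} if $S$ minimizes the Fr\'echet function
\[
F(S)\doteq\E\,\theta(S^TR)^2 .
\]
\end{definition}

The following reduction is known; compare \cite{PA,KYC}.

\begin{lemma}\label{lem:lift}
Suppose that $\theta(S^TR)<\pi$ almost surely.
Then $S$ is the rotation part of a group-theoretic mean if and only if it is a critical point of $F$.
In that case $\bar p$ is unique.
\begin{proof}
Put $\bm\phi=\log^\vee(S^TR)$.
Since $\theta^2$ is Lipschitz, we may differentiate under the expectation, and $E_i^rF(S)=-2\langle\phi_i\rangle$.
By \eqref{eq:log}, the remaining equations are
\begin{equation}\label{eq:pbar}
\langle J(\bm\phi)^{-1}\rangle S^T\bar p=\langle J(\bm\phi)^{-1}S^Tp\rangle .
\end{equation}
The matrix $\langle J(\bm\phi)^{-1}\rangle$ has positive definite symmetric part, so it is invertible.
\end{proof}
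\end{lemma}

\noindent In particular, when $R$ has a density, the maximizers of $F$ also give means.
This is why a principal mean has to be singled out.

Let $\rho_l$ be the real orthogonal irreducible representation of $SO(3)$ of dimension $2l+1$, with $\rho_1(R)=R$.
Put $\chi_l=\tr\rho_l$ and $\lambda_l=l(l+1)$.
We write $X_i$ for the image of $E_i$ in $\rho_l$, leaving $l$ implicit.
Then $X_iX_i=-\lambda_l\I$.
For a unit vector $\bm a\in\R^3$, the matrix $X_{\bm a}=a_iX_i$ has eigenvalues $\mathrm{i}m$, with weights $m=-l,\dots,l$.

Substituting $2\cos m\theta=\chi_m-\chi_{m-1}$ into $\theta^2=\frac{\pi^2}3+4\sum_{m\ge1}(-1)^mm^{-2}\cos m\theta$ gives the $L^2$ expansion
\begin{equation}\label{eq:char}
\theta^2=\sum_{l\ge0}c_l\chi_l,\qquad c_l=\frac{(-1)^l}{\lambda_l}\Big(4+\frac2{\lambda_l}\Big)\quad(l\ge1),
\end{equation}
with $c_0=\pi^2/3+2$.

Finally, put $u(R)=\sin^2(\theta(R)/2)=(3-\tr R)/4$.
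Rotations $R,S$ are represented by unit quaternions $\pm\bm r,\pm\bm s\in\R^4$, and
\begin{equation}\label{eq:quat}
u(S^TR)=1-(\bm s\cdot\bm r)^2 .
\end{equation}

\section{Stochastic Differential Equations on $SE_k(3)$}

\begin{definition}
The SDE \eqref{eq:sde} on $G$ has \emph{prescribed rotation} if the following hold.

i) $\bm h=(\bm\omega(t),\bm f(g,t))$ and $H=H(t)$ are smooth, where $\bm\omega\in\R^3$ is the rotational part.

ii) Locally uniformly in $t$, the function $\bm f$ grows at most linearly in $|p|$, and its iterated derivatives in $t$ and $E_i^r$ grow at most polynomially.

iii) The upper left $3\times3$ block $Q(t)$ of $HH^T$ is positive definite.

iv) $g(0)$ is independent of $\bm W$, and $p(0)$ has moments of all orders.
\end{definition}

Since $H$ does not depend on the state, the It\^o and Stratonovich readings of \eqref{eq:sde} agree \cite{YC}.
The generator is
\[
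\mathcal L=h_iE_i^r+\tfrac12(HH^T)_{ij}E_i^rE_j^r .
\]
By linear growth the solution is global, and $\sup_{s\le t}|p(s)|$ has moments of all orders.
The matrices $M_l(t)=\E\rho_l(R(t))$ satisfy
\begin{equation}\label{eq:M}
\dot M_l=M_lL_l,\qquad L_l\doteq\omega_iX_i+\tfrac12Q_{ij}X_iX_j .
\end{equation}

Let $q_1\le q_2\le q_3$ be the eigenvalues of $Q$, and define
\begin{equation}\label{eq:params}
\begin{gathered}
\tau=\int_0^tq_1,\qquad w=e^{-\tau},\qquad y=w^2,\\
b=e^{-\frac12\int_0^t(q_3-q_2)},\qquad z=e^{-\frac14\int_0^t(q_2-q_1)} .
\end{gathered}
\end{equation}
Consider the diffusion on $SO(3)$ with the same $R(0)$ and $\bm\omega$, but with $Q$ replaced by $P=Q-q_1\I$.
Let $\nu$ be its law at time $t$, and put $N_l=\E_\nu\rho_l(R)$.
Since $X_iX_i$ is scalar, $M_l=w^{\lambda_l/2}N_l$.
Hence $R(t)$ has a smooth density for $t>0$, and its Fr\'echet function is
\begin{equation}\label{eq:F}
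F_t(S)=\sum_{l\ge0}c_l\tr\big(\rho_l(S)^TM_l\big)=\E_\nu\Phi\big(u(S^TR)\big).
\end{equation}
Here $\Phi(u)\doteq\sum_lc_lw^{\lambda_l/2}\chi_l$, and $\chi_l$ is regarded as a polynomial of degree $l$ in $u$.

\begin{lemma}\label{lem:sv}
We have $\|N_l\|\le z^{2l}$ and $\det N_1=b^2z^8\det\E R(0)$.
The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $N_2$ satisfy
\begin{equation}\label{eq:sv}
\tfrac14\sigma_1+\tfrac14\sigma_2+\tfrac1{12}\sigma_3\le\tfrac14z^4+\tfrac14bz^4+\tfrac1{12}bz^{10}.
\end{equation}
\begin{proof}
Put $\alpha=q_3-q_2$ and $\beta=q_2-q_1$.
Let $\bm a,\bm a'$ be orthonormal eigenvectors of $Q$ for $q_1,q_3$.
Then $\dot N_l=N_l(\omega_iX_i-D_l)$, where
\[
D_l=\tfrac\beta2(\lambda_l\I+X_{\bm a}^2)+\tfrac\alpha2(-X_{\bm a'}^2).
\]
The two summands have eigenvalues $\beta(\lambda_l-m^2)/2$ and $\alpha m^2/2$.
In particular $\tr D_1=\alpha+2\beta$, and Liouville's formula gives the determinant.

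The matrix $\omega_iX_i$ is skew, and $\|N_l(0)\|\le1$.
Apply Gronwall's inequality to the $n$th exterior power of $N_l$.
It shows that the product of the $n$ largest singular values is at most $\exp(-\int_0^t\ell_n)$, where $\ell_n$ is the sum of the $n$ smallest eigenvalues of $D_l$.
Since $\ell_1\ge l\beta/2$, we get $\|N_l\|\le z^{2l}$.

By Ky Fan's principle, the sum of the $n$ smallest eigenvalues is superadditive.
For $l=2$ this gives
\[
\ell_1\ge\beta,\qquad\ell_2\ge2\beta+\tfrac12\alpha,\qquad\ell_3\ge\tfrac92\beta+\alpha .
\]
So the partial products of $(\sigma_1,\sigma_2,\sigma_3)$ are bounded by those of $(z^4,bz^4,bz^{10})$.
For decreasing nonnegative sequences, domination of the partial products implies domination of the partial sums \cite[Ch.~II]{Bhatia}.
Adding the second and third partial sums with weights $\frac16$ and $\frac1{12}$ gives \eqref{eq:sv}.
\end{proof}
\end{lemma}

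The logarithm jumps across the half-turns $\{\theta=\pi\}$.
Its expectations are nevertheless smooth.

\begin{lemma}\label{lem:smooth}
Let the SDE have prescribed rotation.
Let $\psi(g)$ be a finite sum of products $\psi_0(R)\psi_1(p)$, with $\psi_0$ bounded and measurable and $\psi_1$ a polynomial.
Then $\E\psi(\mu^{-1}g(t))$ is smooth in $(t,\mu)\in(0,\infty)\times G$.
Each of its derivatives depends continuously on the factors $\psi_0$ in the norm of $L^1(SO(3))$.
\begin{proof}
Let $\mathcal C$ be the algebra of smooth functions $\varphi(g,t)$ that grow at most polynomially in $|p|$, locally uniformly in $t$, together with all their iterated derivatives in $t$ and $E_i^r$.
Put $m_l[\varphi]=\E[\varphi(g(t),t)\rho_l(R(t))]$.
It\^o's formula gives
\[
\begin{aligned}
\tfrac{d}{dt}m_l[\varphi]={}&m_l[\varphi]L_l+m_l[(\partial_t+\mathcal L)\varphi]\\
&+\textstyle\sum_{i\le3}m_l[(HH^T)_{ij}E_j^r\varphi]X_i .
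\end{aligned}
\]
All the functions in brackets belong to $\mathcal C$.
The symmetric part of $L_l$ is at most $-q_1\lambda_l/2$, and $\|X_i\|=l$.

Suppose that $\|m_l[\varphi]\|=O(l^{-n})$ for every $\varphi\in\mathcal C$, locally uniformly on $(0,\infty)$.
This is true for $n=0$.
Duhamel's formula on $[t/2,t]$ improves the bound to $O(l^{-2}\cdot l\cdot l^{-n})=O(l^{-n-1})$.
So $m_l[\varphi]$ decays faster than every power of $l$, and by the differential equation so do its time derivatives.
Therefore the signed measure $\E[\varphi;R(t)\in dR]$ has a density $\varpi_\varphi(R,t)$ that is jointly smooth for $t>0$.

For $\mu=(S,\bar p)$, expand $\psi_1(S^T(p-\bar p))=\sum_n\pi_n(\mu)\varphi_n(p)$ in monomials $\varphi_n$, with smooth coefficients $\pi_n$.
The expectation of the corresponding product is
\[
\sum_n\pi_n(\mu)\int_{SO(3)}\psi_0(R)\,\varpi_{\varphi_n}(SR,t)\,dR .
\]
Both assertions follow from this formula.
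\end{proof}
\end{lemma}

Let $\mathcal L^c$ be $\mathcal L$ with $\bm h(\cdot,t)$ replaced by $\bm h(\mu\,\cdot,t)$.
If the factors $\psi_0$ are smooth, then
\begin{equation}\label{eq:weak}
\begin{aligned}
\langle\mathcal L^c\psi\rangle&=\partial_t\,\E\psi(\mu^{-1}g(t)),\\
\langle E_i^l\psi\rangle&=\partial_\epsilon\big|_{0}\,\E\psi\big((\mu\exp(\epsilon E_i))^{-1}g(t)\big),
\end{aligned}
\end{equation}
where the brackets average over $\mu^{-1}g(t)$.
For bounded $\psi_0$ we define the left sides \emph{in the weak sense}, as limits along smooth $L^1$ approximations of $\psi_0$.
By Lemma~\ref{lem:smooth} these limits exist and \eqref{eq:weak} still holds.
By \eqref{eq:log}, this applies to the entries of $\bm x$ and $\bm x\bm x^T$.

\section{Propagation for All Time}

Section A gives a test for uniqueness of the minimizer and the properties of $\Phi$ needed to apply it.
Section B verifies the test when $q_3\le5q_1$.
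Section C deduces the propagation theorem.

\subsection{A Certificate for the Mean}

\begin{lemma}\label{lem:cert}
Let $F$ be smooth on $SO(3)$, and let $K(S)$ be a continuous family of symmetric $4\times4$ matrices such that
\begin{equation}\label{eq:C1}
F(S')-F(S)\ge\bm s^TK(S)\bm s-\bm s'^TK(S)\bm s'
\end{equation}
for all $S,S'$.
Suppose that some unit vector $\bm s_0$ satisfies
\begin{equation}\label{eq:C2}
\bm s_0^TK(S)\bm s_0>\bm n^TK(S)\bm n
\end{equation}
for all $S$ and all unit vectors $\bm n\perp\bm s_0$.
Then $F$ has a unique minimizer, and its Hessian there is positive definite.
\begin{proof}
By \eqref{eq:C2} and the min--max principle, the largest eigenvalue of $K(S)$ is simple, and its eigenvector is not orthogonal to $\bm s_0$.
Sending $S$ to this eigenline defines a continuous map from $SO(3)=\R P^3$ into the affine chart $\{\bm s\cdot\bm s_0\ne0\}\cong\R^3$.
Its image is compact, so it lies in a closed ball of the chart.
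Brouwer's theorem gives a fixed point $S$ in that ball.
If $\eta>0$ is the gap between the two largest eigenvalues of $K(S)$, then \eqref{eq:C1} and \eqref{eq:quat} give $F(S')-F(S)\ge\eta\,u(S^TS')$ for all $S'$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:convex}
For $\tau>0$, the function $\Phi$ is smooth and convex on $[0,1]$.
Its extreme slopes $\Phi_-=\Phi'(0)$ and $\Phi_+=\Phi'(1)$ satisfy $\Phi_-\ge4w$ and
\begin{equation}\label{eq:slopes}
\begin{aligned}
\Phi_+&=\sum_{l\ge1}\Big(8+\frac4{\lambda_l}\Big)w^{\lambda_l/2},\\
\Phi_-&=\sum_{l\ge1}(-1)^{l+1}\frac{2l+1}3\Big(8+\frac4{\lambda_l}\Big)w^{\lambda_l/2}.
\end{aligned}
\end{equation}
\begin{proof}
Since $|\chi_l|\le2l+1$, Markov's inequality for polynomials justifies termwise differentiation of $\Phi$.
We have $\Phi=e^{\tau\Delta/2}\theta^2$, where the Laplacian $\Delta=E_i^rE_i^r$ of $SO(3)$ acts on functions of $u$ by
\[
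\Delta=u(1-u)\partial_u^2+(\tfrac32-2u)\partial_u .
\]
Thus $\Delta u^n=n(n+\frac12)u^{n-1}-n(n+1)u^n$.
The off-diagonal coefficients are nonnegative, so $e^{\tau\Delta/2}u^n$ is a polynomial with nonnegative coefficients.
For $n=1$ its slope is $w$.

The series
\[
\theta^2=4\arcsin^2\sqrt u=\sum_{n\ge1}\frac{2(4u)^n}{n^2\binom{2n}n}
\]
has positive coefficients, starts with $4u$, and converges uniformly on $[0,1]$.
Hence $\Phi-4wu$ is a uniform limit of nondecreasing convex polynomials.
This proves convexity and $\Phi_-\ge4w$.

Finally, evaluate $\Delta\chi_l=-\lambda_l\chi_l$ at $u=0$ and $u=1$, where $\chi_l$ equals $2l+1$ and $(-1)^l$.
We find $\chi_l'(0)=-\frac23\lambda_l(2l+1)$ and $\chi_l'(1)=2(-1)^l\lambda_l$.
Together with \eqref{eq:char}, this gives \eqref{eq:slopes}.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:scalar}
The function
\[
\Lambda(\tau)\doteq\frac{5+y}{6y}\cdot\frac{\Phi_+-\Phi_-}{\Phi_++\Phi_-}
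\]
satisfies $\sup_{\tau\ge\tau_0}\Lambda(\tau)<1$ for every $\tau_0>0$.
\begin{proof}
See the Appendix.
\end{proof}
\end{lemma}

\subsection{Uniqueness of the Attitude Mean}

\begin{theorem}\label{thm:unique}
There is an absolute constant $r_0>0$ with the following property.
Let \eqref{eq:sde} have prescribed rotation, let $R(0)$ lie almost surely within angle $r_0$ of a fixed rotation, and suppose that
\begin{equation}\label{eq:five}
q_3(t)\le5q_1(t)\qquad\text{for all }t\ge0.
\end{equation}
Then for every $t>0$ the function $F_t$ has a unique minimizer, and its Hessian there is positive definite.
\begin{proof}
After a left translation the fixed rotation is $\I$.
Take $r_0\le1/100$ and put $\delta=(1-r_0)^{3/2}>0.98$.
We will decrease $r_0$ once more in Step 3.
Since $\|\E R(0)-\I\|\le r_0$, we have $\det\E R(0)\ge\delta^2$.
By \eqref{eq:five} and \eqref{eq:params},
\begin{equation}\label{eq:constraint}
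bz^2\ge y,\qquad z\ge w .
\end{equation}

Fix $t>0$.
By \eqref{eq:quat}, \eqref{eq:F} and the convexity of $\Phi$, the family
\[
K(S)=\E_\nu\big[\Phi'(u(S^TR))\,\bm r\bm r^T\big]
\]
satisfies \eqref{eq:C1}.
For this family, \eqref{eq:C2} reads
\begin{equation}\label{eq:goal}
\E_\nu\big[\Phi'(u(S^TR))\,C\big]>0,\qquad C\doteq(\bm s_0\cdot\bm r)^2-(\bm n\cdot\bm r)^2 .
\end{equation}
Steps 1 and 3 prove \eqref{eq:goal} in two ranges of the parameters.
Step 4 treats the remaining range with a different family.

\emph{Step 1: small $\tau$.}
Let $\dot U=U\bm\omega^\wedge$ with $U(0)=\I$, and let $\bm s_0$ represent $S_0=U(t)$.
The process with law $\nu$ is $R(0)YU$, where $Y$ starts at $\I$ and has zero drift and noise covariance $UPU^T$.
By \eqref{eq:M},
\[
\tfrac d{dt}\E Y=-(\E Y)\,\tfrac12\big((\tr P)\I-UPU^T\big).
\]
The matrix multiplying $-\E Y$ is positive semidefinite, with trace $\tr P\le8q_1$.
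Since $\|\E Y\|\le1$, we get $\E u(Y)\le2\tau$.
Hence $\theta(Y)>\pi/6$ has probability at most $2\tau/\sin^2(\pi/12)\le30\tau$.

Outside this event $\theta(S_0^TR)\le\pi/3$, so $C\ge2(\bm s_0\cdot\bm r)^2-1\ge\frac12$.
On the event, $C\ge-1$.
The left side of \eqref{eq:goal} is therefore at least
\[
2w(1-30\tau)-30\tau\Phi_+ .
\]
By \eqref{eq:slopes}, $\Phi_+\le10\sqrt{\pi/(2\tau)}$.
So \eqref{eq:goal} holds for $\tau\le\tau_0$, where $\tau_0>0$ is absolute.

\emph{Step 2: two moments of $C$.}
By Lemma~\ref{lem:sv}, $\det N_1>0$.
From now on let $S_0\in SO(3)$ be the orthogonal polar factor of $N_1$.
Then $S_0^TN_1$ is symmetric, with eigenvalues $d_1\ge d_2\ge d_3>0$.
The same lemma gives $d_1\le z^2$ and $d_2d_3\ge\delta^2b^2z^6$.

Each unit vector $\bm n\perp\bm s_0$ is a quaternion product $\bm s_0\bm a$, with $\bm a\in\R^3$ a unit pure quaternion.
Put $R'=S_0^TR$, $\gamma=\bm a^TR'\bm a$ and $\zeta=\bm s_0\cdot\bm r+\mathrm i\,\bm n\cdot\bm r$.
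The quaternion formula for a rotation matrix gives
\[
C=\operatorname{Re}\zeta^2=\tfrac12(\tr R'-\gamma),\qquad|\zeta|^2=\tfrac12(1+\gamma).
\]
The first identity and \eqref{eq:constraint} imply
\begin{equation}\label{eq:EC}
\E_\nu C\ge\tfrac12(d_2+d_3)\ge\delta bz^3\ge\delta yz .
\end{equation}

Let $\Pi_0$ and $\Pi_2$ be the orthogonal projections of $\R^5$ onto the weights $0$ and $\pm2$ of $X_{\bm a}$.
Their ranks are one and two.
The diagonal matrix coefficients of $\rho_2(R')$ for these weights are $(3\gamma^2-1)/2$, $\zeta^4$ and $\bar\zeta^4$.
The identity $C^2=\frac12(|\zeta|^4+\operatorname{Re}\zeta^4)$ thus becomes
\[
C^2=\tfrac16+\tfrac14\gamma+\tr\big[(\tfrac14\Pi_2+\tfrac1{12}\Pi_0)\rho_2(R')\big].
\]
Von Neumann's inequality bounds the trace of a product by the sum of the products of the ordered singular values.
With \eqref{eq:sv} and $\E_\nu\gamma\le z^2$, it yields
\begin{equation}\label{eq:EC2}
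\E_\nu C^2\le\tfrac16+\tfrac14z^2+\tfrac14z^4+\tfrac14bz^4+\tfrac1{12}bz^{10}.
\end{equation}

\emph{Step 3: $\tau\ge\tau_0$ and $z\ge3/4$.}
The right side of \eqref{eq:EC2}, divided by $(\delta bz^3)^2$, decreases in $b$.
Using $b\ge y/z^2$, we obtain
\[
\frac{\E_\nu C^2}{(\E_\nu C)^2}\le\frac{\Xi}{\delta^2y^2},\qquad
\Xi\doteq\frac1{6z^2}+\frac{1+z^2+y}4+\frac{yz^6}{12}.
\]
The function $\Xi$ is convex in $z^2\in[\frac9{16},1]$.
At $z^2=1$ it equals $(2+y)/3=\big((5+y)^2-(1-y)^2\big)/36$.
At $z^2=\frac9{16}$ it is at most $0.69+0.27y\le(25+10y)/36$.
Hence $\Xi\le(5+y)^2/36$ on the whole interval.

Since $\Phi_-\le\Phi'\le\Phi_+$, the Cauchy--Schwarz inequality gives
\[
\begin{aligned}
2\E_\nu[\Phi'C]&\ge(\Phi_++\Phi_-)\E_\nu C-(\Phi_+-\Phi_-)\sqrt{\E_\nu C^2}\\
&\ge(\Phi_++\Phi_-)\big(1-\Lambda(\tau)/\delta\big)\E_\nu C .
\end{aligned}
\]
By Lemma~\ref{lem:scalar}, we can fix $r_0$ so that $\delta>\sup_{\tau\ge\tau_0}\Lambda(\tau)$.
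Then \eqref{eq:goal} holds.

\emph{Step 4: $z\le3/4$.}
Separate the terms $l\le1$ in \eqref{eq:F}:
\[
F_t(S)=\text{const}-\bm s^TK_1\bm s+\tilde F(S),\qquad K_1=10w\,\E_\nu[\bm r\bm r^T].
\]
By \eqref{eq:EC},
\begin{equation}\label{eq:gap}
\bm s_0^TK_1\bm s_0-\bm n^TK_1\bm n\ge10\delta w^3z .
\end{equation}
We construct a small certificate for $\tilde F$.
For $\xi=e^{\mathrm i\vartheta}$ and $m\ge1$,
\[
\xi^m-1-\mathrm im\sin\vartheta=(\xi-1)^2\Big[\frac m{2\xi}+\sum_{n=0}^{m-2}(m-1-n)\xi^n\Big].
\]
So the left side has modulus at most $m^2(1-\cos\vartheta)$.
By conjugation this holds for every integer $m$.

Write $S'=S\exp(\vartheta\bm a)$ with $|\bm a|=1$.
Apply the last bound to the eigenvalues of the normal matrix $e^{-\vartheta X_{\bm a}}-\I+\sin\vartheta\,X_{\bm a}$.
With $\nabla=(E_1^r,E_2^r,E_3^r)$, we obtain $|\nabla\tilde F|\le B_1$ and
\[
\tilde F(S')-\tilde F(S)\ge\sin\vartheta\;\bm a\cdot\nabla\tilde F(S)-B_2(1-\cos\vartheta),
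\]
where
\[
B_n\doteq\sum_{l\ge2}|c_l|\,\|M_l\|\sum_{|m|\le l}|m|^n .
\]
Let $\bm\eta$ be the quaternion product of $\bm s$ and $\nabla\tilde F(S)$.
Then $\bm\eta\perp\bm s$ and $|\bm\eta|\le B_1$.
Since $\bm s'=\cos\frac\vartheta2\,\bm s+\sin\frac\vartheta2\,\bm s\bm a$, the inequality above is \eqref{eq:C1} for $\tilde F$ and
\[
K_2(S)=-2B_2\,\bm s\bm s^T-\bm s\bm\eta^T-\bm\eta\bm s^T .
\]
This matrix does not depend on the sign of $\bm s$.
Its extreme eigenvalues differ by at most $2\sqrt{B_1^2+B_2^2}$.

We have $\sum_m|m|=\lambda_l$ and $\sum_mm^2=\lambda_l(2l+1)/3$.
Also $\|M_l\|\le w^{\lambda_l/2}z^{2l}$ and $w\le z\le\frac34$.
The triangle inequality therefore bounds $\sqrt{B_1^2+B_2^2}/(w^3z)$ by
\[
\sum_{l\ge2}\Big(4+\frac2{\lambda_l}\Big)\sqrt{1+\frac{(2l+1)^2}9}\,\Big(\frac34\Big)^{\lambda_l/2+2l-4}.
\]
The terms $l=2,3,4,5$ are less than $3.557$, $1.060$, $0.232$ and $0.037$.
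From $l=5$ on, the ratio of consecutive terms is at most $\frac{13}{11}(\frac34)^8<\frac18$.
So the sum is less than $4.9$.
Since $10\delta>9.8$, \eqref{eq:gap} shows that $K_1+K_2(S)$ satisfies \eqref{eq:C2}.
It also satisfies \eqref{eq:C1} for $F_t$.

Steps 1, 3 and 4 cover all cases, and Lemma~\ref{lem:cert} completes the proof.
\end{proof}
\end{theorem}

\noindent\textit{Remark}: Step 1 works under any bound $q_3\le\kappa q_1$.
The constant $\tau_0$ then depends on $\kappa$, but not on $\bm\omega$.

\subsection{Propagation Equations}

Define the matrix $\mathcal J$ by $\mathcal J\bm e_i=-\langle E_i^l\bm x\rangle$, in the weak sense.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sde} be an SDE on $SE_k(3)$ with prescribed rotation.
Suppose that $R(0)$ lies almost surely within angle $r_0$ of a fixed rotation, and that $q_3(t)\le5q_1(t)$ for all $t$.

i) For every $t\ge0$, $g(t)$ has exactly one principal mean $\mu(t)$.
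This mean and its covariance $\Sigma(t)$ are continuous on $[0,\infty)$ and smooth on $(0,\infty)$.

ii) For every $t>0$, the matrix $\mathcal J$ at $(t,\mu(t))$ is invertible, and
\begin{equation}\label{eq:main}
\begin{aligned}
\bm v\doteq(\mu^{-1}\dot\mu)^\vee&=\mathcal J^{-1}\langle\mathcal L^c\bm x\rangle,\\
\dot\Sigma&=\langle\mathcal L^c(\bm x\bm x^T)\rangle+v_i\langle E_i^l(\bm x\bm x^T)\rangle,
\end{aligned}
\end{equation}
with the brackets taken in the weak sense.
\begin{proof}
For $t>0$, Theorem~\ref{thm:unique} gives a unique minimizer $S(t)$, and $R(t)$ has a density.
For $t=0$ we use \cite[Theorem 2.1]{Afsari}: a law on $SO(3)$ supported in an open ball of radius less than $\pi/2$ has a unique Fr\'echet mean, which lies in that ball.
In both cases $\theta(S(t)^TR(t))<\pi$ almost surely.
Lemma~\ref{lem:lift} now gives a unique principal mean.

The function $F_t(S)$ is jointly continuous, so its unique minimizer is continuous on $[0,\infty)$.
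Dominated convergence in \eqref{eq:pbar} and \eqref{eq:log} gives the continuity of $\bar p$ and $\Sigma$.
For $t>0$ the minimizer is nondegenerate, so it is smooth by the implicit function theorem.
Lemma~\ref{lem:smooth} and \eqref{eq:pbar} then show that $\bar p$ and $\Sigma$ are smooth.

A change of $\bar p$ does not affect $\bm\phi$, so $\mathcal J$ is block triangular.
Since $\langle\bm\phi\rangle=-\frac12\nabla F_t$, its rotational block is half the Hessian of $F_t$ at $S(t)$.
Its $k$ translational diagonal blocks equal $\langle J(\bm\phi)^{-1}\rangle$.
All these blocks are invertible.
Finally, differentiate $\langle\bm x\rangle=\bm0$ and $\Sigma=\langle\bm x\bm x^T\rangle$ along $(t,\mu(t))$, and use \eqref{eq:weak}.
\end{proof}
\end{theorem}

\noindent\textit{Remark}: Away from the half-turns, $E_i^l\bm x=-J_l^{-1}\bm e_i$ and $\mathcal L^c\bm x=\bm d$ \cite{YJC}.
Replacing the weak derivatives in \eqref{eq:main} by pointwise ones therefore gives \eqref{eq:YC}.
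The weak derivatives also record the jump of the logarithm; for Hessians of Fr\'echet functions such a contribution is described in \cite{HLW}.
The content of Theorem~\ref{thm:main} is that these equations never become singular and keep following the global minimizer.

The attitude part of \eqref{eq:main} can be evaluated from the linear equations \eqref{eq:M}, with no assumption on the shape of the distribution.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, put $\tilde M_l=\rho_l(S(t))^TM_l$ and $\bm\Omega=(S^T\dot S)^\vee$.
For $t>0$, the vector $\bm\Omega$ is the unique solution of
\[
\sum_lc_l\tr(X_iX_j\tilde M_l)\,\Omega_j=\sum_lc_l\tr(X_i\tilde M_lL_l),\qquad i=1,2,3.
\]
With normalized Haar measure, the attitude covariance is
\[
\Sigma_{ij}=\sum_l(2l+1)\int_{SO(3)}\phi_i\phi_j\tr\big(\tilde M_l^T\rho_l(R)\big)\,dR,
\]
where $\bm\phi=\log^\vee R$.
In each series the $l$th term is bounded by a polynomial in $l$ times $e^{-l(l+1)\tau/2}$.
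\begin{proof}
By \eqref{eq:F}, the condition $\nabla F_t(S(t))=\bm0$ reads $\sum_lc_l\tr(X_i\tilde M_l)=0$.
Differentiate it in $t$.
The matrix multiplying $\bm\Omega$ is the Hessian of $F_t$, which is positive definite.
The second formula follows from Fourier inversion for the density of $S(t)^TR(t)$.
The bounds follow from $\|M_l\|\le w^{\lambda_l/2}$.
\end{proof}
\end{corollary}

\section{Sharpness of the Threshold}\label{sec:sharp}

For $Q=\diag(1,1,\kappa)$ and $\bm\omega=\bm0$, the weight $m$ component of $M_l$ decays at the rate
\begin{equation}\label{eq:rates}
\tfrac12\big(\lambda_l+(\kappa-1)m^2\big).
\end{equation}
The components $(l,m)=(1,\pm1)$ locate the mean about the noisy axis, and their rate is $(\kappa+1)/2$.
The component $(2,0)$ has rate $3$, so it outlives them exactly when $\kappa>5$.
Two maneuvers turn this into a topological obstruction.

\begin{theorem}\label{thm:sharp}
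Let $\kappa>5$ and $\varepsilon>0$.
On $SO(3)$, take $R(0)=\I$ and a constant $H$ with $HH^T=\varepsilon^2\diag(1,1,\kappa)$.

i) For some smooth $\bm\omega$ and some $t>0$, $R(t)$ has more than one principal mean.

ii) For some smooth $\bm\omega$, there is no continuous curve of group-theoretic means on $(0,\infty)$ that is principal for small $t$ and along which $\mathcal J$ stays invertible.
\begin{proof}
By rescaling time we may take $\varepsilon=1$.

\emph{Step 1: a maneuver.}
Let $U:[0,1]\to SO(3)$ be smooth and equal to $\I$ near both endpoints.
Put $\bm\omega_*=(U^T\dot U)^\vee$, and let $A_l$ be $M_l(1)$ for this input.
Let $\bm v_l$ be a unit vector in the kernel of $X_3$, and define
\[
\Psi_l(V)=c_l\,(A_l\bm v_l)^T\rho_l(V)\,(A_l^T\bm v_l).
\]
The critical set of $\Psi_1$ consists of two circles.
On the first, $\Gamma$, the rotation $V$ maps $A_1^T\bm e_3$ to a positive multiple of $A_1\bm e_3$, and $\Psi_1$ is minimal.
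On the second, the Hessian of $\Psi_1$ has a negative eigenvalue.

We can choose $U$ so that $\Psi_2$ is not constant on $\Gamma$.
To see this, let $U$ converge pointwise on $(0,1)$ to a fixed rotation taking $\bm e_3$ to $\bm e_1$.
The process $RU^T$ has zero drift and noise covariance $UQU^T$, so
\[
A_l\to\exp\big(-\tfrac12\lambda_l\I+\tfrac12(\kappa-1)X_1^2\big).
\]
In the limit, $\Gamma$ consists of the rotations $Z_\vartheta=\exp(\vartheta\bm e_3)$.
Realize $\rho_2$ by conjugation on traceless symmetric matrices, so that $\bm v_2\propto\diag(-1,-1,2)$.
In the limit, $A_2\bm v_2=A_2^T\bm v_2$ is a nonzero multiple of
\[
D=\diag(-1,\tfrac12,\tfrac12)+\tfrac32e^{-2(\kappa-1)}\diag(0,-1,1).
\]
Now $\tr(DZ_\vartheta DZ_\vartheta^T)=\tr D^2-(D_{11}-D_{22})^2\sin^2\vartheta$, and $D_{11}\ne D_{22}$.
So $\Psi_2$ is nonconstant on $\Gamma$ in the limit.
By continuity the same holds for some smooth $U$, which we fix.

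\emph{Step 2: a circle of inputs.}
For $\vartheta\in\R/2\pi\mathbb Z$, let $\bm\omega_\vartheta(t)$ equal $\bm\omega_*(t)$ on $[0,1]$ and $Z_\vartheta\bm\omega_*(t-T-1)$ on $[T+1,T+2]$, and let it vanish elsewhere.
Since $Z_\vartheta$ commutes with $Q$,
\[
M_l(T+2)=A_l\,e^{TL_l^0}\rho_l(Z_\vartheta)A_l\,\rho_l(Z_\vartheta)^T,
\]
where $L_l^0$ is $L_l$ with $\bm\omega=\bm0$.
Let $F^\vartheta$ be the Fr\'echet function at time $T+2$.
As $\kappa>5$, all the rates \eqref{eq:rates} with $l\ge1$ exceed $3$, except those of $(1,0)$ and $(2,0)$.
Thus, as $T\to\infty$,
\begin{equation}\label{eq:asym}
F^\vartheta(VZ_\vartheta^T)=c_0+e^{-T}\Psi_1(V)+e^{-3T}\Psi_2(V)+o(e^{-3T})
\end{equation}
in $C^2(SO(3))$, uniformly in $\vartheta$.

Let $\mathcal Y$ be the left-invariant vector field that generates rotations about $A_1^T\bm e_3$.
Then $\mathcal Y\Psi_1\equiv0$, and $\Gamma$ is an orbit of $\mathcal Y$.
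Choose $V_0\in\Gamma$ with $\mathcal Y\Psi_2(V_0)\ne0$.
Applying $\mathcal Y$ to \eqref{eq:asym} shows that, for large $T$, its left side has no critical point in a fixed neighborhood of $V_0$.

Take a tubular neighborhood of $\Gamma$ so thin that its normal disc through $V_0$ lies in that neighborhood.
Removing this disc from the tube leaves a contractible set $\mathcal O$.
After subtracting $c_0$ and multiplying by $e^T$, the function \eqref{eq:asym} converges to $\Psi_1$ in $C^2$.
So its local minimizers lie in the tube when $T$ is large.
We can therefore fix $T$ such that, for all $\vartheta$,
\begin{equation}\label{eq:O}
S\text{ is a local minimizer of }F^\vartheta\ \Longrightarrow\ SZ_\vartheta\in\mathcal O .
\end{equation}

\emph{Step 3: the obstruction.}
The inputs $\varrho\,\bm\omega_\vartheta$, $0\le\varrho\le1$, are parametrized by a closed disc.
By \eqref{eq:M} and \eqref{eq:F}, $F_t\in C^2(SO(3))$ depends continuously on $t>0$ and on this parameter.

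We claim that no local minimizer of $F_{T+2}$ can be chosen continuously over the disc.
The boundary values $S(\vartheta)$ of such a choice would form a contractible loop in $SO(3)$.
The loop $S(\vartheta)Z_\vartheta$ is contractible by \eqref{eq:O}.
Then $Z_\vartheta$ would be contractible too.
This is false, since a full turn generates $\pi_1(SO(3))=\mathbb Z/2$.

If the global minimizer of $F_{T+2}$ were unique for every input in the disc, it would be a continuous choice.
This proves i).

Suppose that every input in the disc had a curve as in ii).
At a mean on $SO(3)$, $\mathcal J$ is half the Hessian of $F_t$.
So these curves consist of nondegenerate critical points.
Two such curves for the same input agree everywhere if they agree once.
By the remark after Theorem~\ref{thm:unique}, there is $t_0\in(0,1)$, independent of the input, such that the minimizer is unique and nondegenerate on $(0,t_0]$.
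Each curve therefore passes through the minimizer at $t_0$, which depends continuously on the input.

The Hessian remains positive definite along each curve.
By the implicit function theorem and the compactness of $[t_0,T+2]$, the endpoint depends continuously on the input.
This contradicts the claim and proves ii).
\end{proof}
\end{theorem}

\noindent\textit{Remark}: By Lemma~\ref{lem:lift} and the block form of $\mathcal J$, the same failures occur on every $SE_k(3)$.

\noindent\textit{Remark}: If the angular velocity depends on the state, uniqueness can fail even for $Q=\I$ and $R(0)=\I$.
Take $\bm\omega=\frac\beta2\nabla u(R)$ with a large constant $\beta$.
The law of $R(t)$ is invariant under conjugation, and it converges to the law with density proportional to $e^{\beta u}$.
Hence $F_t(\I)$ is eventually close to $\pi^2$, which exceeds the average $c_0$ of $F_t$.
The minimizers then form a union of nontrivial conjugacy classes.

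\section{Conclusions \& Future Work}

For prescribed rotation on $SE_k(3)$ and an initial attitude in a small ball, a rotational noise condition number of at most $5$ guarantees that the principal mean and its covariance can be propagated for all time.
The distribution need not remain concentrated, and no larger constant gives this guarantee.

We have not optimized the radius $r_0$, and the value supplied by the proof is small.
The threshold is sharp as a bound on the condition number, but we do not classify the individual matrices $Q$ beyond it.
That classification, and the corresponding thresholds for other compact groups, are left open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
The first terms of \eqref{eq:slopes} are
\[
\begin{aligned}
\Phi_+&=10w+\tfrac{26}3w^3+\tfrac{25}3w^6+\tfrac{41}5w^{10}+\cdots,\\
\Phi_-&=10w-\tfrac{130}9w^3+\tfrac{175}9w^6-\tfrac{123}5w^{10}+\cdots.
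\end{aligned}
\]
Hence $\Lambda\to26/27$ as $\tau\to\infty$.
By continuity it suffices to prove $\Lambda<1$ for $0<w<1$.
This is equivalent to
\[
\Theta\doteq(5+7y)\Phi_--5(1-y)\Phi_+>0 .
\]

\emph{Case $w\ge4/5$.}
For $l\ge3$ we have $8+4/\lambda_l\le25/3$ and $\lambda_l/2\ge6+4(l-3)$.
Summing a geometric series and using $w/(1+y)\le\frac12$ gives
\[
\begin{aligned}
\frac{(1-y)\Phi_+}w&\le(1-y)\Big(10+\frac{26}3y\Big)+\frac{25w^5}{3(1+y)}\\
&\le10-\tfrac43y-\tfrac92y^2<7.31,
\end{aligned}
\]
because $y\ge0.64$.
On the other hand, $\Phi_-\ge4w$ gives $(1+\frac75y)\Phi_-/w>7.58$.
Thus $\Theta>0$.

\emph{Case $w\le4/5$.}
Write $\Theta=\sum_{l\ge1}\Theta_l$, where
\[
\Theta_l=\frac{5+7y}3\Big(8+\frac4{\lambda_l}\Big)w^{\lambda_l/2}\big[(-1)^{l+1}(2l+1)-\eta\big]
\]
and $\eta=15(1-y)/(5+7y)\in[0,3]$.
For odd $l\ge5$ we have $\Theta_l>0$ and
\[
\frac{|\Theta_{l+1}|}{\Theta_l}\le w^{l+1}\frac{2l+6}{2l-2}\le2w^6<1 .
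\]
So $\Theta\ge\Theta_1+\dots+\Theta_4=\frac{20}9w^5\,\Upsilon(w)$, where, with exact decimals,
\[
\Upsilon(w)=\frac2{w^2}-26+25w+80w^3-73.8w^5-59.04w^7 .
\]

For $w\le\frac12$,
\[
\Upsilon(w)\ge2w^{-2}-26+25w+57.86w^3 .
\]
The right side is convex.
At $w=5/12$ its value exceeds $0.12$, and its derivative lies in $(-0.17,0)$.
Its tangent line there is positive on $(0,\frac12]$, so $\Upsilon$ is too.

For $\frac12\le w\le\frac45$, the tangent at $w=2/3$ gives $2w^{-2}\ge13.5(1-w)$.
Therefore
\[
\Upsilon(w)\ge-12.5+11.5w+80w^3-73.8w^5-59.04w^7 .
\]
The second derivative of the right side is $w(480-1476w^2-2479.68w^4)$, which is negative for $w\ge\frac12$.
Its values at $\frac12$ and $\frac45$ exceed $0.48$ and $1.09$.
By concavity it is positive on the whole interval.
\end{proof}

\begin{thebibliography}{99}

\bibitem{YC} J. Ye and G. S. Chirikjian, ``Uncertainty propagation and Bayesian fusion on unimodular Lie groups from a parametric perspective,'' arXiv:2401.03425, 2024.

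\bibitem{YJC} J. Ye, A. S. Jayaraman, and G. S. Chirikjian, ``Uncertainty propagation on unimodular matrix Lie groups,'' arXiv:2312.03348, 2023.

\bibitem{ABG} M. Arnaudon, M. B\'en\'efice, and A. Giremus, ``Continuous-time filtering in Lie groups: estimation via the Fr\'echet mean of solutions to stochastic differential equations,'' arXiv:2504.13502, 2025.

\bibitem{AL} M. Arnaudon and X.-M. Li, ``Barycenters of measures transported by stochastic flows,'' \emph{Ann. Probab.}, vol. 33, pp. 1509--1543, 2005.

\bibitem{KYC} S. Khan, J. Ye, and G. S. Chirikjian, ``Means of random variables in Lie groups,'' arXiv:2508.12030, 2025.

\bibitem{Kendall} W. S. Kendall, ``Probability, convexity, and harmonic maps with small image I: Uniqueness and fine existence,'' \emph{Proc. London Math. Soc.}, vol. 61, pp. 371--406, 1990.

\bibitem{Afsari} B. Afsari, ``Riemannian $L^p$ center of mass: Existence, uniqueness, and convexity,'' \emph{Proc. Amer. Math. Soc.}, vol. 139, pp. 655--673, 2011.

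\bibitem{SM} S. Said and J. H. Manton, ``The Riemannian barycentre as a proxy for global optimisation,'' arXiv:1902.03885, 2019.

\bibitem{MH} A. McCormack and P. Hoff, ``Equivariant estimation of Fr\'echet means,'' arXiv:2104.03397, 2021.

\bibitem{ABM} A. Aveni, M. Bladt, and S. Mukherjee, ``Uniform consistency of generalized Fr\'echet means,'' arXiv:2408.07534, 2024.

\bibitem{Favro} L. D. Favro, ``Theory of the rotational Brownian motion of a free rigid body,'' \emph{Phys. Rev.}, vol. 119, pp. 53--62, 1960.

\bibitem{Chirikjian} G. S. Chirikjian, \emph{Stochastic Models, Information Theory, and Lie Groups, Volume 2}. Birkh\"auser, 2011.

\bibitem{PA} X. Pennec and V. Arsigny, ``Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups,'' in \emph{Matrix Information Geometry}. Springer, 2013.

\bibitem{Markley} F. L. Markley, Y. Cheng, J. L. Crassidis, and Y. Oshman, ``Averaging quaternions,'' \emph{J. Guid. Control Dyn.}, vol. 30, pp. 1193--1197, 2007.

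\bibitem{EOKC} A. Eriksson, C. Olsson, F. Kahl, and T.-J. Chin, ``Rotation averaging and strong duality,'' arXiv:1705.01362, 2017.

\bibitem{BB} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 1797--1812, 2017.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{HLW} T. Hotz, H. Le, and A. T. A. Wood, ``Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds,'' arXiv:2210.17191, 2022.

\end{thebibliography}

\end{document}
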